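# Stable sparse estimation in polynomial time below the $\ell_1$ sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_q$ methods $(0<q<1)$ can recover an $s$-sparse parameter in $\mathbb R^n$ from fewer samples than the $s\log(n/s)$ needed by $\ell_1$ minimization. Their guarantees, however, concern a global minimizer that no efficient algorithm is known to find. We show that, for suitable designs, samples can be saved in polynomial time, uniformly over all parameters and stably under arbitrary noise. First, we give a Gaussian random design for which $O(s)$ samples suffice and the noise is amplified by at most $2^{O(\log^3(2n/s))}$. The corresponding factor for Prony's method is $(n/s)^{\Omega(s)}$, and $(n/s)^{\Omega(1)}$ is unavoidable. Second, for each fixed $q$, we give a design with $O(s+\sqrt q\,s\log(n/s))$ rows that satisfies the $q$-restricted eigenvalue condition and on which a polynomial-time algorithm attains recovery bounds of the $\ell_q$ type. The main tool is a linear transform that sends every $s$-sparse vector close to a vector supported on a rooted tree of size $O(s)$.

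## 1 Introduction

Consider the linear regression model
$$y=X\beta^*+e, \tag{1}$$
with a design $X\in\mathbb R^{m\times n}$, a noise vector $e$, and a nearly $s$-sparse parameter $\beta^*$. Let $\beta_{-s}$ denote $\beta$ with its $s$ largest entries in absolute value set to zero, and write $L_s:=\lceil\log_2(2n/s)\rceil$. When the columns of $X$ have norm at most one, we call an estimator $\hat\beta$ *$C$-stable* if
$$\|\hat\beta-\beta^*\|_2\le C\left(\frac{\|\beta^*_{-s}\|_1}{\sqrt s}+\|e\|_2\right)\quad\text{for all }\beta^*\text{ and }e. \tag{2}$$
Roughly, $\log_2C$ is the number of bits of accuracy that the estimator loses. We ask how small $m$ can be when the estimator must be both stable and efficient. In this introduction, $n/s$ is large.

### 1.1 $\ell_1$ Optimization Problems

Under the restricted isometry property (RIP), $\ell_1$ minimization attains $C=O(1)$ with $m=O(sL_s)$ [6]. On every design, it needs $\Omega(sL_s)$ samples to recover all $s$-sparse vectors, even without noise [12]. Below this sample size, the classical restricted eigenvalue condition (REC) of [5] must fail.

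For general estimators, the volume argument of [13, Chapter 11] gives only
$$m=\Omega\big(sL_s/\log(2+C)\big). \tag{3}$$
Thus it may be possible to remove the logarithmic factor by giving up logarithmically many bits.

### 1.2 $\ell_q$ Optimization Problems

The best-known way to use fewer samples is the nonconvex problem
$$(\mathrm{CP}_{q,\epsilon})\qquad\min\|\beta\|_q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon .$$
Chartrand and Staneva [7] proved exact recovery from $O(s+qsL_s)$ Gaussian samples, and this order is optimal [12]. Instance optimality was studied in [22]. Li, Hu, Li, Yang and Jiang [18] obtained recovery bounds under a $q$-REC that is weaker than the classical REC. They close by noting that convergence of the available algorithms to a global optimum is open. Problems with concave penalties are strongly NP-hard in general [8]. The recent guarantees for nonconvex thresholding reviewed in [16] assume the RIP, and hence $\Omega(sL_s)$ samples.

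The known efficient methods with fewer samples each give up a part of (2).

- Prony's method uses $2s$ consecutive Fourier samples [13, Chapter 2]. On clustered supports it amplifies the noise by $(n/s)^{\Omega(s)}$; see also [19].
- Price and Woodruff [21] nearly match (3) when the signal is fixed before the design is drawn.
- Spatial coupling [11] needs the empirical distribution of the entries of $\beta^*$, and its guarantee is also not uniform.
- Lattice reduction [14] needs entries from a known discrete set and exponentially small noise.

To our knowledge, no polynomial-time estimator was known to satisfy (2) with $m=o(sL_s)$ and $\log C$ polylogarithmic in $n$.

### 1.3 Contributions of This Paper

Our first result, Theorem 1, gives such an estimator with $m=O(s)$. The table compares orders of magnitude.

| Estimator | Samples | $\log C$ | Time |
|---|---|---|---|
| $\ell_1$ minimization | $sL_s$ | $1$ | polynomial |
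| Prony's method | $s$ | $sL_s$ | polynomial |
| Exhaustive search | $s$ | $L_s$ | exponential |
| Theorem 1 | $s$ | $L_s^3$ | polynomial |

Our second result, Theorem 2, covers the intermediate sample sizes. It implies that, for each fixed $q$, the recovery bounds of $\ell_q$ minimization are attainable in polynomial time from $O(s+\sqrt q\,sL_s)$ samples, with a universal implied constant (Corollary 2). The factor saved over $\ell_1$ minimization is therefore unbounded as $q\to0$ and $n/s\to\infty$. We do not reach the optimal dependence on $q$, and our results concern designs that we construct; see Remark 2.

The idea is to change the geometry of the sparse vectors. Vectors supported on a rooted tree of size $p$ can be recovered from $O(p)$ samples [3]. The closest precursor of our construction is due to Indyk and Price [17]. They record weighted sums of a signal over dyadic cells, which turns $s$ spikes into a tree of size $O(sL_s)$. We record several moments of each cell, with rapidly decreasing weights. In a cell with few spikes, the first moments then dominate everything recorded below that cell, whatever the signs and sizes of the spikes. Cells with many spikes are rare, so a tree of size $O(s)$ remains.

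We also borrow local moments from multiwavelets [1], separated amplitudes from superposition coding [9], and the use of approximate projections from [15].

Section 2 constructs the transform. Sections 3 and 4 prove the recovery bounds for random and deterministic designs, respectively.

Throughout, $\beta_S$ is the restriction of $\beta$ to an index set $S$, extended by zero, and $\|\cdot\|$ is the Euclidean or operator norm. All constants $c$, $c_0$ and all implied constants are universal. Time counts arithmetic operations and comparisons. Our algorithms take a number of rounds $\tau\ge1$ as input and do not need the noise level. We write
$$\epsilon_\tau:=\|e\|+2^{-\tau}\|y\|.$$

## 2 A Multiscale Transform

Fix integers $b\ge2$ and $D\ge1$. Let $k=2^J$ be the least power of two with $k\ge bD$, and put
$$R_j:=4\cdot2^j\quad(0\le j\le J),\qquad R:=R_J,\qquad N:=Rb^D .$$
Thus $R\ge8$ and $N\ge8b\ge16$.

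**Definition 1.** Let $\Phi\in\mathbb R^{R\times N}$, and let $\Phi_j$ consist of its first $R_j$ rows. We call $\Phi$ a *local code* with constants $\Gamma_0,\dots,\Gamma_J\ge1$ if $\|\Phi\|\le2N$ and the following hold for each $j$.

(a) $\|\beta\|\le\Gamma_j\|\Phi_j\beta\|$ whenever $\beta$ is $2^j$-sparse or is supported on $R_j$ consecutive indices.

(b) There is a *locator*, which maps $u\in\mathbb R^{R_j}$ to a set $\Lambda_j(u)$ of $2^j$ indices, such that $\|\beta_{\Lambda_j(u)^c}\|\le\Gamma_j\|u-\Phi_j\beta\|$ for every $2^j$-sparse $\beta$.

Part (i) of the next lemma is a quantitative form of Prony's method.

**Lemma 1.** (i) The matrix with entries $(i/N)^a$, where $0\le a<R$ and $1\le i\le N$, is a local code with $\Gamma_j=(2N)^{R_j}$. Its locators take time $N^{O(1)}$.

(ii) There is a local code with $\Gamma_j=N^5$ whose locators take time $N^{k+O(1)}$.

*Proof.* (i) The norm bound is clear. Put $t_i=i/N$. On any $w$ of these points, each Lagrange basis polynomial has coefficients of $\ell_1$ norm at most $(2N)^{w-1}$. Hence every $w$-sparse $\beta$ satisfies
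$$\|\beta\|_\infty\le(2N)^{w-1}\max_{0\le a<w}\Big|\sum_i\beta_it_i^a\Big|, \tag{4}$$
which proves (a).

For (b), let $w=2^j$ and $\eta=\|u-\Phi_j\beta\|$, and index $u$ from zero. Solve the $w$ homogeneous equations
$$\sum_{a=0}^wp_au_{a+a'}=0\qquad(0\le a'<w)$$
with $\sum_a|p_a|=1$, and put $P(t)=\sum_ap_at^a$. Let $\Lambda_j(u)$ consist of $w$ indices at which $|P(t_i)|$ is smallest.

The first $w$ moments of the vector $(\beta_iP(t_i))_i$ are at most $\eta$ in absolute value. By (4), $|\beta_iP(t_i)|\le(2N)^{w-1}\eta$. For $i\notin\Lambda_j(u)$, interpolation of $P$ on $\Lambda_j(u)\cup\{i\}$ gives $1\le(w+1)(2N)^w|P(t_i)|$. Therefore
$$\|\beta_{\Lambda_j(u)^c}\|\le\sqrt w\,(w+1)(2N)^{2w-1}\eta\le(2N)^{4w}\eta .$$

(ii) Take independent standard Gaussian entries. Markov's inequality for the squared Frobenius norm gives $\mathbb P(\|\Phi\|>2N)\le1/8$.

In a set $I$ of at most $R_j$ columns of $\Phi_j$, the distance from one column to the span of the others is a $\chi$ variable with $d=R_j-|I|+1$ degrees of freedom. It is less than $N^{-3}$ with probability at most $N^{-3d}$. Take a union bound over all $j$, over all sets of size $2^{j+1}$ and all intervals of length $R_j$, and over their columns. The total probability is at most $\sum_{w\ge1}N^{2w-3(2w+1)}+N^{-1}<1/8$.

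So some $\Phi$ has $\|\Phi\|\le2N$ and satisfies $\|\beta\|\le N^4\|\Phi_j\beta\|$ for all $\beta$ supported on these sets. This gives (a). The locator finds a $2^j$-sparse minimizer $\beta'$ of $\|u-\Phi_j\beta'\|$ by exhaustive search, and returns $2^j$ indices containing its support. Then $\|\beta-\beta'\|\le2N^4\|u-\Phi_j\beta\|$, which gives (b). ∎

We now define the transform. Split $\{1,\dots,N\}$ recursively into $b$ equal intervals, $D$ times. The intervals are the *nodes* of a tree whose leaves have length $R$. Let $\ell(v)\in\{0,\dots,D\}$ be the depth of a node $v$. Given a local code, set
$$\gamma_j:=N^{-10}\Gamma_j^{-2},\qquad\gamma:=\gamma_0\cdots\gamma_J,\qquad\omega_{\ell,j}:=\gamma^\ell\gamma_0\cdots\gamma_{j-1}.$$
Let $\Omega_\ell$ be the $R\times R$ diagonal matrix whose $a$-th entry is $\omega_{\ell,j}$, where $j$ is least with $a\le R_j$. Thus $\Omega_{\ell+1}=\gamma\Omega_\ell$. For $\beta\in\mathbb R^N$, the vector $W_0\beta$ has one *block* of $R$ entries for each node:
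$$(W_0\beta)[v]:=\Omega_{\ell(v)}\Phi\beta_v. \tag{5}$$
We write $\|z\|_{[v]}$ for the norm of the blocks of $z$ that belong to $v$ and its descendants. For $z=W_0\beta$, these blocks depend only on $\beta_v$.

**Lemma 2.** (i) $\gamma^{D+1}\|\beta\|\le\|W_0\beta\|\le4N\|\beta\|$.

(ii) Let $v$ have depth $\ell$, and let $0\le j\le J$. The entries of $W_0\beta$ in the subtree of $v$, excluding the first $R_j$ entries of the block of $v$, have total norm at most $4N\gamma_j\omega_{\ell,j}\|\beta_v\|$.

*Proof.* Nodes of equal depth are disjoint. Hence each depth contributes a norm of at most $2N\|\beta_v\|$ times the largest weight involved. In (ii), this weight is at most $\gamma_j\omega_{\ell,j}$ at depth $\ell$, and at most $\gamma^{i-1}\gamma_j\omega_{\ell,j}$ at depth $\ell+i$ for $i\ge1$. Summing squares proves (ii). The upper bound in (i) follows in the same way.

For the lower bound, keep only the leaves. Their weights are at least $\omega_{D,J}\ge\gamma^{D+1}\Gamma_J$, and Definition 1(a) applies to each leaf. ∎

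Given $\beta\in\mathbb R^N$, put $w=\|\beta\|_0$ and $w_v=\|\beta_v\|_0$. Call $v$ *heavy* if $w_v>k$, and *light* otherwise. For a light node, let $j(v)$ be the least $j\ge0$ with $2^j\ge w_v$. Then
$$2^{j(v)}\le2w_v+1. \tag{6}$$

**Lemma 3.** Let $\mathcal O$ be a set of heavy nodes that contains all ancestors of its members. Then $\mathcal O$ has at most $w/k$ members that are minimal under inclusion, and at most $w$ nodes have their parent in $\mathcal O$.

*Proof.* The minimal members are disjoint and heavy, which gives the first claim. Every member lies on the path from the root to a minimal one. So at most $Dw/k$ members have children, and the number of these children is at most $bDw/k\le w$. ∎

For longer vectors, fix $g\ge1$ and divide $\{1,\dots,gN\}$ into $g$ consecutive *segments* of length $N$. Let $W$ apply $W_0$ to each segment. It has $M\le2gN$ rows and satisfies Lemma 2(i).

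We arrange its rows $(v,a)$, $1\le a\le R$, into a single tree, regarding the $g$ roots as siblings. For $a\ge2$, the predecessor of $(v,a)$ is $(v,a-1)$. The predecessor of $(v,1)$ is $(v',1)$, where $v'$ is the previous sibling of $v$, or the parent of $v$ if $v$ is a first child. Each row has at most three successors. A set of rows is *rooted* if it contains the predecessors of its members. A union of rooted sets is rooted.

The first key property is that $W$ makes sparse vectors almost rooted.

**Proposition 1.** For every $\beta\in\mathbb R^{gN}$, there is a rooted set $H$ such that
$$|H|\le32\|\beta\|_0+8g\qquad\text{and}\qquad\|(W\beta)_{H^c}\|\le N^{-7}\|W\beta\|.$$

*Proof.* We treat one segment. The general case follows by taking the union of the sets and adding the squared errors. Call a node *visible* if it is the root or has a heavy parent. By Lemma 3, there are at most $w+1$ visible nodes. Let $H$ consist of the following rows.

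1. For a visible light node $v$, take its first $R_{j(v)}$ rows.
2. For a heavy node that is the root or has a heavy sibling, take all $R$ rows.
3. For any other heavy node, take its first $R_j$ rows, where $j$ is the largest value of $j(u)$ among its siblings $u$. These siblings are all light.

The siblings and ancestors of a visible node are visible, so $H$ is rooted.

The nodes of type 1 are disjoint. By (6), they contribute at most $4(2w+w+1)=12w+4$ rows. In a rooted tree with $p$ leaves, at most $2p$ vertices are the root or have a sibling. Applied to the tree of heavy nodes, this shows that type 2 contributes at most $2(w/k)R=8w$ rows. A family of siblings contains at most one node of type 3, so type 3 contributes no more rows than type 1. Hence $|H|\le32w+8$.

Put $Z=\|W_0\beta\|$. Let $u$ be of type 1, and let $j=j(u)$. Its first $R_j$ weights are at least $\omega_{\ell(u),j}$, so Definition 1(a) gives $\omega_{\ell(u),j}\|\beta_u\|\le\Gamma_jZ$. By Lemma 2(ii), the omitted entries in the subtree of $u$ have norm at most
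$$4N\gamma_j\Gamma_jZ\le4N^{-9}Z.$$
These subtrees contain all the nodes that are not visible.

Now let $v$ be of type 3, with parent $v'$. By (5),
$$(W_0\beta)[v]=\gamma\,(W_0\beta)[v']-\sum_{u\text{ sibling of }v}(W_0\beta)[u].$$
A position omitted at $v$ is omitted at each sibling. So the omitted entries of $v$ have norm at most $\gamma Z+4(b-1)N^{-9}Z\le N^{-8}Z$. There are fewer than $N$ nodes, and summing these bounds proves the claim. ∎

The second key property is that a noisy copy of $W\beta$ can be converted back into a sparse vector. The loss must not depend on the condition number of $W$. We again begin with one segment.

**Lemma 4.** Given $z$ and $\eta\ge0$, one can compute a set $T\subseteq\{1,\dots,N\}$, using $N^{O(1)}$ operations and locator calls, with the following property. For every $\beta$ with $\|z-W_0\beta\|\le\eta$,
$$|T|\le19\|\beta\|_0+5\qquad\text{and}\qquad\min_{\operatorname{supp}(\alpha)\subseteq T}\|z-W_0\alpha\|\le2N\eta .$$

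*Proof.* For a node $v$ and $0\le j\le J$, apply the $j$-th locator to the first $R_j$ entries of $\Omega_{\ell(v)}^{-1}z[v]$, and call the result $\Lambda$. Let $T(v,j)$ consist of $\Lambda\cap v$ and the first $R_j$ indices of $v$. Thus $|T(v,j)|\le5\cdot2^j$. We *accept* $(v,j)$ if some $\alpha$ supported on $T(v,j)$ satisfies $\|z-W_0\alpha\|_{[v]}\le2\eta$. This is decided by least squares.

Begin by visiting the root. If a visited node $v$ has an accepted pair, call $v$ *closed* and add $T(v,j)$ to $T$ for the least accepted $j$. Otherwise call $v$ *open* and visit its children, if it has any. Finally, choose one leaf inside each minimal open node, and add all its indices to $T$. We call these leaves *reserved*. In particular, every open leaf is reserved.

*Step 1: if $v$ is light, then $(v,j(v))$ is accepted.* Write $j=j(v)$ and $\omega=\omega_{\ell(v),j}$. The input of the locator is within $\eta/\omega$ of $\Phi_j\beta_v$. Hence $\beta':=\beta_{v\setminus\Lambda}$ satisfies $\|\beta'\|\le\Gamma_j\eta/\omega$.

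By Definition 1(a), the square submatrix of $\Phi_j$ on the first $R_j$ indices of $v$ is invertible. So there is a vector $\beta''$ on these indices with $\Phi_j\beta''=\Phi_j\beta'$ and $\|\beta''\|\le2N\Gamma_j\|\beta'\|$. Put $\delta=\beta'-\beta''$. Then $\beta_v-\delta$ is supported on $T(v,j)$, and
$$\Phi_j\delta=0,\qqu\|\delta\|\le3N\Gamma_j^2\eta/\omega .$$
Lemma 2(ii) gives $\|W_0\delta\|_{[v]}\le12N^2\gamma_j\Gamma_j^2\eta\le\eta$. Thus $\alpha=\beta_v-\delta$ passes the test.

*Step 2: the size of $T$.* By Step 1, open nodes are heavy, so Lemma 3 applies to them. There are at most $w+1$ closed nodes, and they are disjoint. The index $j$ chosen at a closed node $v$ satisfies $2^j\le2w_v+1$. For light $v$ this follows from Step 1 and (6), and for heavy $v$ from $2^j\le k$. There are at most $w/k$ reserved leaves. Therefore
$$|T|\le5(3w+1)+(w/k)R=19w+5.$$

*Step 3: the error.* If the root is closed, there is nothing to prove. Otherwise, for each closed node $u$, take a vector $\alpha^u$ that passes the test for its chosen pair. Put $\delta^u=\beta_u-\alpha^u$, so that $\|W_0\delta^u\|_{[u]}\le3\eta$.

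The ancestors of $u$ have much larger weights, so we cancel the contribution of $\delta^u$ to them. The parent of $u$ is open and therefore contains a reserved leaf. By Definition 1(a) with $j=J$, there is a vector $\xi^u$ on this leaf with $\Phi\xi^u=\Phi\delta^u$.

A node of depth less than $\ell(u)$ either contains the parent of $u$ or is disjoint from it. In both cases its block in $W_0(\delta^u-\xi^u)$ vanishes. The blocks of $W_0\delta^u$ at depths $\ell\ge\ell(u)$ have total norm at most $3\eta$. At each such depth, $W_0\xi^u$ has at most one nonzero block, which equals $\gamma^{\ell-\ell(u)}(W_0\delta^u)[u]$. Consequently
$$\|W_0(\delta^u-\xi^u)\|\le9\eta .$$

The closed nodes and the open leaves partition the segment. Hence $\alpha:=\beta-\sum_u(\delta^u-\xi^u)$ is supported on $T$. There are at most $N/R\le N/8$ closed nodes, so $\|z-W_0\alpha\|\le\eta+9N\eta/8\le2N\eta$. ∎

**Proposition 2.** Let $s\ge g$. Given $z\in\mathbb R^M$ and $\zeta\ge0$, one can compute $\alpha\in\mathbb R^{gN}$, using $gN^{O(1)}$ operations and locator calls, with the following property. For every $s$-sparse $\beta$ with $\|z-W\beta\|\le\zeta$,
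$$\|\alpha\|_0\le25s\qquad\text{and}\qquad\|W(\alpha-\beta)\|\le N^2\zeta .$$

*Proof.* Put $\eta^2=N\zeta^2/s$. In each segment, apply Lemma 4 and fit $z$ by least squares on $T$. If the residual exceeds $2N\eta$, fit on the whole segment instead.

Call a segment *bad* if its part of $z-W\beta$ has norm greater than $\eta$. There are at most $s/N$ bad segments, and only these can be refitted. Thus $\|\alpha\|_0\le19s+5g+N(s/N)\le25s$.

In each segment, the final residual is at most the larger of $2N\eta$ and the norm of that segment's part of $z-W\beta$. Hence
$$\|z-W\alpha\|^2\le4gN^2\eta^2+\zeta^2\le(4N^3+1)\zeta^2.$$
It follows that $\|W(\alpha-\beta)\|\le(2N^{3/2}+2)\zeta\le N^2\zeta$. ∎

## 3 Recovery Bounds for Random Design

We now measure $W\beta$ with a Gaussian matrix. Let $s\ge g$ and $p:=840s$. For $A\in\mathbb R^{m\times M}$, let $A_H$ be the submatrix of columns indexed by $H$, and define the event
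$$\mathscr A:=\Big\{\|A\|\le N,\ \text{ and }\ \|A_H^\top A_H-\mathbb I\|\le\tfrac14\ \text{ for all rooted }H\text{ with }|H|\le3p\Big\}.$$
The next two lemmas are the standard argument for tree-sparse recovery [3]. We include the proofs to fix the constants.

**Lemma 5.** If $A$ has independent $\mathscr N(0,1/m)$ entries and $m\ge c_0s$, then $\mathbb P(\mathscr A)\ge1-\exp(-m/1000)$.

*Proof.* For an $m\times d$ matrix with these entries, the largest singular value exceeds $1+\sqrt{d/m}+t$ with probability at most $\exp(-mt^2/2)$. When $d\le m$, the same bound holds for the event that the smallest is below $1-\sqrt{d/m}-t$ [10, Theorem II.13].

A rooted set of size $i$ is described by $3i$ bits, which record the successors present during a depth-first traversal. So there are at most $8^{3p+1}$ relevant sets. Apply the two bounds with $t=1/20$ to each of them, taking $m\ge1200p$. Apply the first bound with $t=1$ to $A$, noting that $2+\sqrt{M/m}\le2+\sqrt{2N}\le N$. The failure probability is at most $2\cdot8^{3p+1}\exp(-m/800)+\exp(-m/2)$. This proves the claim for large enough $c_0$. ∎

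Let $\mathcal P$ be a nearest-point map onto the vectors supported on rooted sets of size at most $p$. It is computed in polynomial time by dynamic programming. For each row and each $i\le p$, one records the largest squared mass of a subtree of size $i$ that starts at that row. For $r\in\mathbb R^m$, consider the iteration
$$z^0=0,\qquad z^{i+1}=\mathcal P\big(z^i+A^\top(r-Az^i)\big). \tag{7}$$

**Lemma 6.** Suppose that $\mathscr A$ holds and that $z$ is supported on a rooted set of size at most $p$. Then $\|z^i-z\|\le2^{-i}\|z\|+6\|r-Az\|$.

*Proof.* Let $H$ be the union of the rooted sets that support $z$, $z^i$ and $z^{i+1}$. Let $a$ be the argument of $\mathcal P$ in (7). The nearest-point property gives $\|z^{i+1}-a_H\|\le\|z-a_H\|$. Since $a-z=(\mathbb I-A^\top A)(z^i-z)+A^\top(r-Az)$, we obtain
$$\|z^{i+1}-z\|\le2\|a_H-z\|\le\tfrac12\|z^i-z\|+3\|r-Az\|.$$
Iterating this inequality proves the lemma. ∎

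**Algorithm 1.** Given $y$, set $\alpha=0$ and repeat the following steps at most $\tau$ times. Then return $\alpha$.

1. Put $r=y-AW\alpha$, and run (7) for $i=\lceil5\log_2N\rceil$ steps.
2. Apply Proposition 2 to $z=W\alpha+z^i$ and $\zeta=N^{-4}\|r\|$. Call the result $\alpha^+$.
3. If $\|\alpha^+\|_0\le25s$ and $\|y-AW\alpha^+\|\le\|r\|/2$, replace $\alpha$ by $\alpha^+$. Otherwise stop.

**Proposition 3.** Suppose that $\mathscr A$ holds and that $y=AW\beta+e$ with $\|\beta\|_0\le s$. Then the output of Algorithm 1 satisfies
$$\|W(\alpha-\beta)\|\le4N^5\epsilon_\tau .$$

*Proof.* If $\delta$ is $26s$-sparse, Proposition 1 gives a rooted set $H$ with $|H|\le p$ and
$$\|(W\delta)_{H^c}\|\le N^{-7}\|W\delta\|. \tag{8}$$
Under $\mathscr A$, it follows that
$$\tfrac12\|W\delta\|\le\|AW\delta\|\le2\|W\delta\|. \tag{9}$$
Every retained iterate $\alpha$ is $25s$-sparse. With $\delta=\beta-\alpha$ and $\rho=\|y-AW\alpha\|$, we therefore have
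$$\|W\delta\|\le2(\rho+\|e\|). \tag{10}$$

We claim that a round succeeds whenever $\|e\|\le N^{-5}\rho$. In that case $\|W\delta\|\le3\rho$, and (8) gives
$$\|r-A(W\delta)_H\|\le\|e\|+3N^{-6}\rho\le2N^{-5}\rho .$$
Lemma 6, applied to $(W\delta)_H$, yields
$$\|z-W\beta\|=\|z^i-W\delta\|\le(3N^{-5}+12N^{-5}+3N^{-7})\rho\le\zeta .$$
By Proposition 2, $\alpha^+$ is $25s$-sparse and $\|W(\alpha^+-\beta)\|\le N^{-2}\rho$. By (9), its residual is at most $2N^{-2}\rho+\|e\|\le\rho/2$. This proves the claim.

If the algorithm stops early, then $\rho<N^5\|e\|$. Otherwise the final residual is at most $2^{-\tau}\|y\|$. In either case, (10) completes the proof. ∎

We can now prove the main theorem of this section. The parameter $\nu$ selects one of the two local codes.

**Theorem 1.** Let $1\le g\le n$, $\nu\in\{2,3\}$ and $K=2^{cL_g^\nu}$. There are a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ with $K^{-2}\mathbb I\preceq\Sigma\preceq\mathbb I$ and a randomized algorithm with the following property.

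Let $g\le s\le n$ and $m\ge c_0s$, and let $X$ have $m$ independent $\mathscr N(0,\Sigma)$ rows. With probability at least $1-\exp(-m/1000)$, we have $\|X\|\le K\sqrt m$ and, simultaneously for all $\beta^*$, $e$ and $\tau$,
$$\|\hat\beta-\beta^*\|\le K\left(\|\beta^*_{-s}\|+\frac{\epsilon_\tau}{\sqrt m}\right). \tag{11}$$
For $\nu=3$, the matrix $\Sigma$ is explicit and the running time is $\tau(mn)^{O(1)}$. For $\nu=2$, the running time is $\tau\,2^{O(L_g^3)}(mn)^{O(1)}$.

*Proof.* Write $L=L_g$. For $\nu=3$, use Lemma 1(i) with $b=2$ and $D=L$. Then $k=O(L)$ and $\log N=O(L)$. Since $\sum_jR_j\le8k$, we have $\log(1/\gamma)=O(L^2)$.

For $\nu=2$, use Lemma 1(ii) with $b=L+1$ and $D=\lceil L/\log_2b\rceil$. Then $k=O(L^2)$, $J=O(\log b)$ and $\log N=O(L)$. Hence $\log(1/\gamma)=O(L\log b)$, and a locator takes time $2^{O(L^3)}$.

In both cases,
$$n\le gN\le n(2L)^{O(1)},\qquad(D+1)\log(1/\gamma)=O(L^\nu).$$
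Choose $c$ so that $K\ge17N^7\gamma^{-D-1}$. Let $V$ consist of the first $n$ columns of $W/(4N)$, and put $\Sigma=V^\top V$. Its eigenvalue bounds follow from Lemma 2(i).

Given $X$, the algorithm draws an $m\times M$ matrix $A'$ with independent $\mathscr N(0,1/m)$ entries. With $V^+=\Sigma^{-1}V^\top$, it sets
$$A=m^{-1/2}XV^++A'(\mathbb I-VV^+).$$
Since $VV^+$ is an orthogonal projection, $A$ has independent $\mathscr N(0,1/m)$ entries, and $X=\sqrt m\,AV$. By Lemma 5, the event $\mathscr A$ has the stated probability. On this event, $\|X\|\le N\sqrt m$.

Extend $\beta^*$ by zeros to $\mathbb R^{gN}$, and run Algorithm 1 on
$$\frac{4N}{\sqrt m}\,y=AW(\beta^*-\beta^*_{-s})+\Big(AW\beta^*_{-s}+\frac{4N}{\sqrt m}\,e\Big).$$
Let $\hat\beta$ consist of the first $n$ coordinates of the output. Since $\|AW\|\le4N^2$, Proposition 3 and Lemma 2(i) give
$$\|\hat\beta-\beta^*\|\le\|\beta^*_{-s}\|+16N^7\gamma^{-D-1}\left(\|\beta^*_{-s}\|+\frac{\epsilon_\tau}{\sqrt m}\right).$$
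This implies (11). Each round uses polynomially many operations and locator calls, which gives the running times. ∎

For Gaussian noise, we have $\|e\|\le\sigma\sqrt{5m}$ with probability at least $1-\exp(-m)$ [18, Lemma 7]. Taking $g=s$ and $\nu=3$ gives the following.

**Corollary 1.** For this design, let $m\ge c_0s$, let $\beta^*$ be $s$-sparse, and let $e\sim\mathscr N(0,\sigma^2\mathbb I_m)$ with $\sigma>0$. Run the algorithm with $2^\tau\ge\|y\|/(\sigma\sqrt m)$. With probability at least $1-2\exp(-m/1000)$,
$$\|\hat\beta-\beta^*\|\le2^{O(L_s^3)}\sigma .$$

**Remark 1.** (i) The bound of [18, Theorem 3] is also proportional to $\sigma$, and it applies to every covariance matrix whose square root satisfies the $q$-REC. It requires a global minimizer and at least order $s\log n$ samples.

(ii) With $g=1$, a single covariance matrix serves all sparsity levels. For $\Sigma=\mathbb I$, there is evidence that efficient, noise-tolerant recovery needs order $sL_s$ samples [2]. Theorem 1 shows that suitably correlated covariates remove this requirement when the noise is quasi-polynomially small.

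## 4 Recovery Bounds for Deterministic Design

The constant in Theorem 1 grows with $n/s$. To obtain a constant independent of the dimension, we first reduce this ratio with a sparse binary matrix. The designs in this section are shown to exist by random sampling. Once they are fixed, the estimators are deterministic.

We use two published facts.

**(F1)** ([4]; [13, Theorem 13.11].) Let $E$ be a binary matrix with $d$ ones in each column. Suppose that any $w\le2s$ columns together have ones in at least $7dw/8$ rows. Then
$$\|\delta_S\|_1\le\tfrac12\|\delta_{S^c}\|_1+\tfrac2d\|E\delta\|_1\qquad\text{for all }\delta\text{ and all }|S|\le s.$$

**(F2)** ([13, Theorems 6.21 and 9.2].) For $1\le t\le n$, there is a matrix $G$ with $n$ unit columns and $O(tL_t)$ rows that has the following property. For all $\delta$ and $e$, a run of $O(\log(2n))$ steps of iterative hard thresholding on $G\delta+e$ returns a vector within distance $O(\|\delta\|_1/\sqrt t+\|e\|)$ of $\delta$.

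**Lemma 7.** Let $1\le h\le L_s$ be an integer, $d=8\lceil L_s/h\rceil$ and $B=2^{16h+1}s$. There is a matrix $E\in\{0,1\}^{dB\times n}$ with $d$ ones in each column that has the following property. From any $u\in\mathbb R^{dB}$, one can compute in polynomial time a vector $\beta'$ such that
$$\|\beta'-\beta\|_1\le6\|\beta_{-s}\|_1+\frac{18}d\|u-E\beta\|_1\qquad\text{for all }\beta .$$

*Proof.* Divide the rows into $d$ groups of size $B$. Each column independently places a one at a uniform position in each group. For a fixed set of $w\le2s$ columns, reveal the $dw$ choices in turn. Each choice repeats an occupied row with conditional probability at most $w/B$. The probability that some set of $w$ columns has at least $dw/8$ repeats is therefore at most
$$\Big(\frac{3n}w\Big)^w2^{dw}\Big(\frac wB\Big)^{dw/8}\le\Big(\frac{3n}{2s}\,2^{-hd}\Big)^w\le2^{-7w}.$$
The sum over $w$ is less than one, so some $E$ satisfies the hypothesis of (F1).

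Let $\beta'$ minimize $\|\beta'\|_1+\frac3d\|u-E\beta'\|_1$. This is a linear program with a $\{0,\pm1\}$ constraint matrix, so it can be solved with polynomially many arithmetic operations [23]. Put $\delta=\beta'-\beta$, and let $S$ index the $s$ largest entries of $\beta$. Comparing the objective values of $\beta'$ and $\beta$ gives
$$\|\delta_{S^c}\|_1+\tfrac3d\|E\delta\|_1\le\|\delta_S\|_1+Q,\qquad Q:=2\|\beta_{-s}\|_1+\tfrac6d\|u-E\beta\|_1 .$$
By (F1), $\frac12\|\delta_{S^c}\|_1+\frac1d\|E\delta\|_1\le Q$. A second application of (F1) yields $\|\delta\|_1\le3Q$. ∎

**Theorem 2.** Let $1\le s\le n$ and $\nu\in\{2,3\}$, and let $1\le h\le L_s$ be an integer. There are a design $X$, with columns of norm at most one and
$$m=O(sL_s/h)$$
rows, and an algorithm such that, for all $\beta^*$, $e$ and $\tau$,
$$\|\hat\beta-\beta^*\|\le2^{ch^\nu}\left(\frac{\|\beta^*_{-s}\|_1}{\sqrt s}+\epsilon_\tau\right). \tag{12}$$
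The running time is $\tau n^{O(1)}$ for $\nu=3$, and $\tau\,2^{O(h^3)}n^{O(1)}$ for $\nu=2$.

*Proof.* Take $E$ from Lemma 7. Apply Theorem 1 in dimension $dB$, with both the sparsity and $g$ equal to $2ds$. The ratio of dimension to sparsity is $2^{16h}$, so $K=2^{O(h^\nu)}$. The dimension is polynomial in $n$ because $h\le L_s$.

Fix a successful outcome of the design and of the algorithm's randomness. After rescaling, we obtain a matrix $X_1$ with $O(ds)$ rows and $\|X_1\|\le1$. From data $y_1=X_1u+e_1$, its algorithm computes $\hat u$ with
$$\|\hat u-u\|\le K^2\big(\|u_{-2ds}\|+\|e_1\|+2^{-\tau}\|y_1\|\big). \tag{13}$$
Put $t=\lfloor s/h\rfloor$, take $G$ from (F2), and define
$$X:=\frac12\begin{pmatrix}X_1E/\sqrt d\\ G\end{pmatrix},$$
omitting $G$ if $t=0$. The columns have norm at most one. The number of rows is $O(ds+(s/h)(L_s+\log h))=O(sL_s/h)$.

Let $\mathcal E$ denote the expression in parentheses in (12), and put $u=E\beta^*/\sqrt d$. The image under $E$ of an $s$-sparse vector is $ds$-sparse, so $\|u_{-ds}\|_1\le\sqrt d\,\|\beta^*_{-s}\|_1$. Hence
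$$\|u_{-2ds}\|\le\frac{\|u_{-ds}\|_1}{\sqrt{ds}}\le\frac{\|\beta^*_{-s}\|_1}{\sqrt s}.$$
Applying (13) to the upper part of $2y$ gives $\|\hat u-u\|\le2K^2\mathcal E$. By the Cauchy–Schwarz inequality,
$$\tfrac1d\|\sqrt d\,\hat u-E\beta^*\|_1\le2\sqrt B\,K^2\mathcal E .$$
Lemma 7 now produces $\beta'$ with $\|\beta'-\beta^*\|_1\le2^{O(h^\nu)}\sqrt s\,\mathcal E$.

If $t=0$, then $s<h$, and $\hat\beta=\beta'$ satisfies (12). Otherwise, subtract $G\beta'$ from the lower part of $2y$, estimate $\beta^*-\beta'$ by (F2), and add the estimate to $\beta'$. Since $s/t\le2h$, the result satisfies (12). The running times follow from Theorem 1, Lemma 7 and (F2). ∎

Finally, we translate Theorem 2 into the setting of $\ell_q$ minimization. The passage between norms is standard; compare [20].

**Corollary 2.** Let $0<q\le1$ and $1\le s\le n$. There are a design $X$, with columns of norm at most one and
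$$m=O\big(s+\sqrt q\,s\log(n/s)\big)$$
rows, and an algorithm with running time $\tau\,2^{O(q^{-3/2})}n^{O(1)}$, such that the following hold.

(i) For all $\beta^*$ and $e$, the output $\hat\beta$ and its best $s$-term approximation $\tilde\beta$ satisfy
$$\|\hat\beta-\beta^*\|\le2^{-1/q}s^{\frac12-\frac1q}\|\beta^*_{-s}\|_q+2^{c/q}\epsilon_\tau, \tag{14}$$
$$\|\tilde\beta-\beta^*\|_q^q\le\tfrac52\|\beta^*_{-s}\|_q^q+3\cdot2^cs^{1-\frac q2}\epsilon_\tau^q. \tag{15}$$

(ii) If $\|\delta_{S^c}\|_q\le\|\delta_S\|_q$ for some $|S|\le s$, then $\|X\delta\|\ge2^{-1-c/q}\|\delta\|$. In particular, $X$ satisfies the $q$-REC$(s,t,1)$ of [18] for every admissible $t$.

(iii) If $\beta^*$ is $s$-sparse and $e=0$, then $\beta^*$ is the unique global minimizer of $(\mathrm{CP}_{q,0})$, and $\hat\beta$ converges to it geometrically in $\tau$.

With $q^{1/3}$ in place of $\sqrt q$, the same conclusions hold with running time $\tau n^{O(1)}$, uniformly in $q$.

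*Proof.* We may take the constant $c$ in (12) to be an integer. Put $r=4^{c+1}$ and $\bar s=\min\{n,(r+1)s\}$. Apply Theorem 2 with sparsity $\bar s$ and
$$h=\min\{\lfloor q^{-1/\nu}\rfloor,L_{\bar s}\}.$$
The choices $\nu=2$ and $\nu=3$ give the two stated sample sizes and running times. In both cases, $2^{ch^\nu}\le2^{c/q}$.

(i) If $\bar s=n$, then $\beta^*_{-\bar s}=0$. Otherwise, every entry of $\beta^*_{-\bar s}$ is at most $(rs)^{-1/q}\|\beta^*_{-s}\|_q$ in absolute value. In either case,
$$\frac{\|\beta^*_{-\bar s}\|_1}{\sqrt{\bar s}}\le(rs)^{\frac12-\frac1q}\|\beta^*_{-s}\|_q .$$
Since $2^{c/q}r^{1/2-1/q}\le2^{c/q}r^{-1/(2q)}=2^{-1/q}$, we obtain (14).

Let $S$ and $\tilde S$ index the $s$ largest entries of $\beta^*$ and $\hat\beta$, respectively, and put $\delta=\hat\beta-\beta^*$. We have $\|\hat\beta_{S\setminus\tilde S}\|_q\le\|\hat\beta_{\tilde S\setminus S}\|_q$. By the subadditivity of $\|\cdot\|_q^q$,
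$$\|\tilde\beta-\beta^*\|_q^q\le\|\beta^*_{-s}\|_q^q+\|\delta_{\tilde S}\|_q^q+\|\delta_{S\setminus\tilde S}\|_q^q+\|\delta_{\tilde S\setminus S}\|_q^q .$$
Each of the last three terms is at most $s^{1-q/2}\|\delta\|^q$. Inserting (14) proves (15).

(ii) By (14) with $\beta^*=0$ and $e=0$, the output on $y=0$ is zero. Now apply (14) with $\beta^*=\delta$ and $e=-X\delta$, for which again $y=0$. The assumption on $\delta$ gives $\|\delta_{-s}\|_q\le s^{1/q-1/2}\|\delta\|$. Hence $\|\delta\|\le\frac12\|\delta\|+2^{c/q}\|X\delta\|$.

(iii) Let $\beta$ be feasible with $\|\beta\|_q\le\|\beta^*\|_q$. By subadditivity, $\delta=\beta-\beta^*$ satisfies the assumption of (ii) with $S=\operatorname{supp}(\beta^*)$. Since $X\delta=0$, we get $\delta=0$. The convergence follows from (14). ∎

**Remark 2.** (i) For a sufficiently small fixed $q$ and large $n/s$, the sample size in Corollary 2 is below the lower bound for $\ell_1$ minimization. These designs therefore satisfy the $q$-REC and violate the classical REC. They still admit stable recovery in polynomial time, with constants independent of $n$ and $s$.

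(ii) A gap remains. With $m=O(sL_s/h)$, the bound (3) forces $\log C=\Omega(h)$ for large $h$, while Theorem 2 attains $O(h^2)$ or $O(h^3)$. We do not know whether $\sqrt q$ can be replaced by $q$ for an efficient estimator.

(iii) Our algorithm uses the structure of the design. We make no claim for an arbitrary design satisfying the $q$-REC, or for the reweighted and proximal algorithms tested in [18]. The universal constants are large and have not been optimized.
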